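# THE ORDER OF THE MICRO-ITERATIONS IN THE ALTERNATING LINEAR SCHEME: EXACTNESS, BAXTER PERMUTATIONS, AND WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** One half sweep of the alternating linear scheme (ALS) reconstructs a tensor of known tensor train (TT) rank from almost every initial guess of that rank. We ask in which other orders the components may be visited. For regular formats, which include all formats of constant rank at least two, one pass is exact if and only if the order is a Baxter permutation. This follows from a combinatorial criterion for arbitrary sequences of ALS and two-site (MALS) steps. In the same formats, forward and backward sweeps in a non-Baxter order generically never terminate. Their local contraction factor for tensors of order $d$ is at most $1-1/d$, and for red–black ordering it exceeds $1-32/(d-4)$ on an open set of targets when $d>36$. For tree formats, one pass is exact for targets of all ranks if and only if the order is Baxter along every path between two leaves.

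**Key words.** alternating least squares, tensor train, hierarchical tensors, density matrix renormalization group, finite termination, Baxter permutations

**AMS subject classifications.** 15A69, 65K10, 05A05

## 1. Introduction.

The TT format [11] and the hierarchical Tucker (HT) format [6] represent a high-dimensional tensor by a network of small components. Optimization in these formats is commonly done by relaxation, improving one or two components while the others are frozen. The resulting methods ALS and MALS were formulated by Holtz, Rohwedder, and Schneider [7]. They have a property that is unusual for relaxation methods: when the tensor to be approximated has the same rank as the initial guess, they return it *exactly* after one pass from left to right, under a generic rank condition [7, Lemmas 4.2 and 4.3].

Several later results are related to this fact. Lubich, Oseledets, and Vandereycken [10] proved an exactness property of the projector-splitting integrator. Huber, Schneider, and Wolf [9] connected a half sweep with the randomized TT-SVD, and Chen, Li, and Lu [2] obtained one-loop convergence for overparametrized tensor rings. In all these works the components are visited in their natural order. A statistical relative is the termination of iterative proportional fitting in one cycle for suitably ordered decomposable models [5]. Local linear convergence of ALS was established by Rohwedder and Uschmajew [13]. Oseledets, Rakhuba, and Uschmajew [12] described its linearization as a subspace correction method, and explained the exactness for matrices by the commutativity of two projections. For rank-one approximation, Espig and Khachatryan [4] showed that the order of the updates can change the limit.

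For Gauss–Seidel methods it is routine to replace the natural order by a red–black, multilevel, or random one. This suggests a question that, to our knowledge, has not been considered: *for which orders is ALS still a direct method?*

One might expect the answer to be either all orders, as in rank one, or only those in which the visited components stay connected. Both guesses are wrong. For $d=4$ and ranks $(2,2,2)$, exactly 22 of the 24 orders are exact, the exceptions being $2413$ and $3142$. In every regular format (see section 2.1), the exact orders are the permutations that Baxter [1] encountered in his study of commuting functions. Losing exactness can be expensive. The order $1,3,5,\dots,6,4,2$ is exact, whereas $1,3,5,\dots,2,4,6,\dots$ has, up to a constant in the spectral gap, the slowest worst-case local convergence of all orders.

Section 2 fixes the notation and introduces trails, the combinatorial obstruction to exactness. Section 3 contains the classification, section 4 the convergence rates, and section 5 the extension to trees. Throughout, arithmetic is exact and the initial guess has the rank of the target.

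## 2. Tensor trains, micro-iterations, and schedules.

### 2.1. Notation.

Let $V_j=\mathbb R^{n_j}$ with $n_j\ge2$, and give $V_1\otimes\dots\otimes V_d$ the Euclidean norm. The indices $j=1,\dots,d$ are called *sites*. We fix a rank vector $\underline r=(r_1,\dots,r_{d-1})$, put $r_0=r_d=1$, and assume the usual feasibility conditions

$$r_j\le n_jr_{j-1},\qquad r_{j-1}\le n_jr_j\qquad(1\le j\le d).\tag{2.1}$$

A site $j$ is *regular* if $1<j<d$ and both inequalities are strict. The *format* is regular if $r_1,\dots,r_{d-1}\ge2$ and all sites $1<j<d$ are regular. Every feasible format of constant rank $r\ge2$ is regular.

The tensors of TT rank exactly $\underline r$ form an embedded manifold $\mathbb T_{\underline r}$ [8]. "Almost every" refers to Lebesgue measure on their component tensors.

For $1\le j<d$, let $\mathcal L_j(U)\subseteq V_1\otimes\dots\otimes V_j$ and $\mathcal R_j(U)\subseteq V_{j+1}\otimes\dots\otimes V_d$ be the column and row spaces of the $j$th unfolding of $U$. Put $\mathcal L_0=\mathcal R_d=\mathbb R$. For $U\in\mathbb T_{\underline r}$ and $1\le j<d$,

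$$\mathcal L_j\subseteq\mathcal L_{j-1}\otimes V_j,\qquad \mathcal R_j\subseteq V_{j+1}\otimes\mathcal R_{j+1},\qquad\dim\mathcal L_j=\dim\mathcal R_j=r_j.\tag{2.2}$$

Any family of subspaces satisfying (2.2) is called a *frame*, whether or not it comes from a tensor.

Let $\Lambda_j$ and $\Pi_j$ be the orthogonal projections onto $\mathcal L_j$ and $\mathcal R_j$, extended by the identity on the remaining modes. Then

$$\Lambda_0=\Pi_d=\mathrm{Id},\qquad \Lambda_j\le\Lambda_{j-1},\qquad\Pi_j\le\Pi_{j+1},$$

and $\Lambda_i$ commutes with $\Pi_j$ for $i\le j$. For an interval of sites $I=[a,b]$, called a *window*, put

$$Q_I=\Lambda_{a-1}\Pi_b,\qquad Q_j=Q_{[j,j]}.$$

Note that $Q_j\le Q_I$ for $j\in I$. The tangent space $T_B$ of $\mathbb T_{\underline r}$ at $B$ is the sum of the ranges of $Q_1(B),\dots,Q_d(B)$ [7, (3.17)].

### 2.2. Micro-iterations as projections.

Fix a target $B\in\mathbb T_{\underline r}$. Minimizing $\|U-B\|$ over the contracted component belonging to a window $I=[a,b]$ gives

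$$U_+=Q_I(U)B.\tag{2.3}$$

This is an ALS step if $b=a$ and a MALS step if $b=a+1$; see [7, (4.5)]. The orthogonalizations needed to reach the window do not change the tensor $U$.

By (2.2),

$$\mathcal L_j(U_+)\subseteq\mathcal L_j(U)\quad(j<a),\qquad\mathcal R_j(U_+)\subseteq\mathcal R_j(U)\quad(j\ge b).\tag{2.4}$$

For $a\le j<b$, the $j$th unfolding of $U_+$ is that of $B$ multiplied by a matrix on each side. Hence $U_+$ has rank at most $\underline r$, and MALS needs no truncation. If the rank equals $\underline r$, the inclusions (2.4) are equalities, and therefore

$$U_+=Q_I(U_+)B.\tag{2.5}$$

A *schedule* is a sequence of windows $w=(I_1,\dots,I_N)$. From $U_0\in\mathbb T_{\underline r}$ it produces iterates $U_1,\dots,U_N$ by (2.3). The start $U_0$ is *nondegenerate* if all iterates have rank $\underline r$. The schedule is *exact* if, for every $B\in\mathbb T_{\underline r}$, we have $U_N=B$ for almost every start. Define

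$$E_w(B)=\big(\mathrm{Id}-Q_{I_N}(B)\big)\cdots\big(\mathrm{Id}-Q_{I_1}(B)\big)\Big|_{T_B}.$$

The derivative formula in the next lemma is a special case of [12, Theorem 2.3].

**LEMMA 2.1.** *For every $B$ and $w$, almost every start is nondegenerate, and so is every start near $B$. The map $U_0\mapsto U_N$ has derivative $E_w(B)$ at $B$. If $E_w(B)\ne0$, then $U_N\ne B$ for almost every start.*

*Proof.* Let $X$ be a matrix with $n$ rows and rank at most $r$. Write the characteristic polynomial of $XX^T$ as $t^{n-r}\chi(t)$. The rank is $r$ exactly when $\chi(0)\ne0$, and then the projection onto the column space is $\mathrm{Id}-\chi(XX^T)/\chi(0)$.

By induction, the iterates are therefore rational in the components of $U_0$, and nondegeneracy means that finitely many rational functions do not vanish. They do not vanish at $U_0=B$, where all iterates equal $B$. This proves the first assertion.

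Since $Q_I(U)U=U$, we have

$$U_+-B=\big(\mathrm{Id}-Q_I(U)\big)(U-B),\tag{2.6}$$

which gives the derivative. If the derivative is nonzero, then $U_N-B$ is a nonzero rational function and vanishes only on a null set. ∎

### 2.3. Trails.

The *jump* from $I_{t-1}$ to $I_t$ *passes* the sites lying strictly between the two windows, in the direction from $I_{t-1}$ to $I_t$. It passes no site if the windows overlap or are adjacent.

A *trail* of $w$ is a sequence of sites $j_1,\dots,j_N$ with $j_t\notin I_t$ for all $t$, such that for each $t\ge2$ one of the following holds:

- $j_t=j_{t-1}$;
- the jump from $I_{t-1}$ to $I_t$ passes first $j_{t-1}$ and later $j_t$.

In the second case the trail makes a *hop*. A trail records the position of an error that is never corrected. The error either stays where it is or is carried part of the way by a jump that passes over it.

## 3. Exact schedules for ALS and MALS.

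We state the classification and derive its form for permutations in section 3.1. Its two directions are proved in sections 3.2–3.4.

### 3.1. The classification.

**THEOREM 3.1.** *Let $w$ be a schedule.*

(a) *If $w$ has no trail, then $U_N=B$ in every format, for every $B\in\mathbb T_{\underline r}$ and every nondegenerate start.*

(b) *If $r_1,\dots,r_{d-1}\ge2$ and $w$ has a trail consisting of regular sites, then for almost every $B$ we have $E_w(B)\ne0$, and hence $U_N\ne B$ for almost every start.*

*In particular, in a regular format, a schedule that visits the sites $1$ and $d$ is exact if and only if it has no trail.*

The last assertion follows from (a) and (b) because the sites $1$ and $d$ are never passed. A trail containing one of them is constant, which is impossible if that site is visited.

*Remark.* Some hypothesis on the ranks is needed in (b). In rank one, each update makes one factor parallel to that of $B$, so every schedule that visits all sites is exact.

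A permutation $\pi$ is a *Baxter permutation* if there are no indices $s<t<t+1<u$ with

$$\pi_t<\pi_u<\pi_s<\pi_{t+1}\qquad\text{or}\qquad\pi_{t+1}<\pi_s<\pi_u<\pi_t.\tag{3.1}$$

Their numbers are $1,2,6,22,92,422,\dots$, growing like a constant times $8^d/d^4$ for length $d$ [3].

**THEOREM 3.2.** *In a regular format, one pass of ALS in the order $\pi$ is exact if and only if $\pi$ is a Baxter permutation.*

*More generally, let $J_1,\dots,J_m$ be consecutive intervals partitioning the sites of a regular format. Then $(J_{\pi_1},\dots,J_{\pi_m})$ is exact if and only if $\pi$ is Baxter.*

*Proof.* Condition (3.1) says that the jump from $J_{\pi_t}$ to $J_{\pi_{t+1}}$ passes first a block $J_{\pi_u}$ not yet visited and then a block $J_{\pi_s}$ already visited. In that case we obtain a trail by staying at a site of $J_{\pi_u}$ up to time $t$, hopping to a site of $J_{\pi_s}$, and staying there.

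Conversely, a trail is in an unvisited block at time $1$ and in a visited block at time $m$. Let $t+1$ be the first time at which it is in a visited block. Since $j_{t+1}\notin J_{\pi_{t+1}}$, the trail has just hopped from an unvisited block to a visited one. This gives (3.1). Now apply Theorem 3.1. ∎

### 3.2. Schedules without trails.

In this subsection, projections belong to the current iterate $U\in\mathbb T_{\underline r}$. Call a site $j<d$ *left-fitted* if $\Lambda_jB=\Lambda_{j-1}B$. Call a site $j>1$ *right-fitted* if $\Pi_{j-1}B=\Pi_jB$.

**LEMMA 3.3.** *Let $U=Q_{[a,b]}(U)B$ and $c\ge b$. If $b+1,\dots,c$ are right-fitted, then every site $j\in[a,c]$ with $j<d$ is left-fitted. The mirror statement also holds.*

*Proof.* The hypothesis gives $\Pi_bB=\Pi_cB$. Thus $U=\Pi_cX$ with $X=\Lambda_{a-1}B$.

Let $a\le j\le\min(c,d-1)$. Since $\Pi_c$ acts only on modes beyond $j$, we have $\mathcal L_j(U)\subseteq\mathcal L_j(X)$. Since $\Lambda_{a-1}$ acts only on modes before $j$, we have $\dim\mathcal L_j(X)\le r_j$. The two spaces are therefore equal, and

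$$\Lambda_jB=\Lambda_jX=X.$$

The identity $\Lambda_jB=X$ also holds for $j=a-1$, and the assertion follows. ∎

*Proof of Theorem 3.1(a).* Let $F_t$ be the set of endpoints of trails of $(I_1,\dots,I_t)$. We claim that, for the iterate $U_t$, a site outside $F_t$ is left-fitted if it lies left of $I_t$ and right-fitted if it lies right of $I_t$. For $t=1$ there is no such site.

Let $I_{t-1}=[a,b]$, and let $j\notin F_t$ lie left of $I_t$. Then $j\notin F_{t-1}$, since a trail could otherwise stay at $j$. By (2.5), Lemma 3.3 applies to $U_{t-1}$. There are three cases.

- If $j<a$, then $j$ is left-fitted for $U_{t-1}$ by induction.
- If $a\le j\le b$, it is left-fitted by Lemma 3.3 with $c=b$.
- If $j>b$, none of $b+1,\dots,j$ belongs to $F_{t-1}$, since a trail ending there could continue to $j$. These sites are right-fitted by induction, and Lemma 3.3 with $c=j$ shows that $j$ is left-fitted.

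The step on $I_t$ changes neither $\Lambda_{j-1}$ nor $\Lambda_j$, so $j$ is left-fitted for $U_t$. Sites right of $I_t$ are treated symmetrically, and the claim follows.

If $F_N=\emptyset$ and $I_N=[a,b]$, the claim gives $\Lambda_{a-1}B=B=\Pi_bB$. Hence $U_N=B$ by (2.5). ∎

### 3.3. A family of test frames.

For the converse we must exclude cancellation between different trails, at the prescribed ranks and mode sizes. We construct frames on which the linearized iteration can be computed explicitly.

Choose $\sigma_j\in[0,1]$ at the regular sites. Put $\sigma_1=\sigma_d=1$, and $\sigma_j=0$ at all remaining sites. Let $\gamma_j=(1-\sigma_j^2)^{1/2}$. With $e,f$ the first two unit vectors of each mode, define

$$x_j=\gamma_je+\sigma_jf,\qquad y_j=\gamma_jf-\sigma_je,\qquad u_j=e^{\otimes j},\qquad z_j=x_{j+1}\otimes\dots\otimes x_d.$$

Call a frame *adapted* if

$$\begin{aligned}&u_j\in\mathcal L_j,&&z_j\in\mathcal R_j&&(1\le j<d),\\&u_{j-1}\otimes f\perp\mathcal L_j,\quad&&y_j\otimes z_j\perp\mathcal R_{j-1}\quad&&(j\text{ regular}).\end{aligned}\tag{3.2}$$

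**LEMMA 3.4.** *If $r_1,\dots,r_{d-1}\ge2$, some adapted frame is a limit of frames of tensors in $\mathbb T_{\underline r}$.*

*Proof.* In this proof, regularity of a site always refers to $\underline r$. Since $x_1=x_d=f$, the tensor

$$B_0=e^{\otimes d}+x_1\otimes\dots\otimes x_d\tag{3.3}$$

has rank $(2,\dots,2)$, and its frame satisfies (3.2).

Pass from $(2,\dots,2)$ to $\underline r$ by repeatedly adding one to a smallest entry among those that have not reached their final value. Every intermediate vector $\underline s$ satisfies (2.1), strictly at regular sites. Indeed, let $i,k$ be neighboring indices. If $s_k=r_k$, the bound on $s_i$ is inherited from $\underline r$. Otherwise $s_i\le s_k+1<2s_k$.

Suppose that an adapted frame of rank $\underline s$ is the limit of the frames of $X_m\in\mathbb T_{\underline s}$, and that $s_j$ is to be raised. By the inequalities for the raised vector, we can choose

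$$\lambda\in(\mathcal L_{j-1}\otimes V_j)\setminus\mathcal L_j,\qquad\mu\in(V_{j+1}\otimes\mathcal R_{j+1})\setminus\mathcal R_j.$$

By their strictness, we can also require $\lambda\perp u_{j-1}\otimes f$ if $j$ is regular, and $\mu\perp y_{j+1}\otimes z_{j+1}$ if $j+1$ is regular. Adjoining $\lambda$ to $\mathcal L_j$ and $\mu$ to $\mathcal R_j$ gives an adapted frame of the raised rank.

It remains to approximate this frame. Let $\lambda_m\to\lambda$ and $\mu_m\to\mu$ be the projections of $\lambda$ and $\mu$ onto $\mathcal L_{j-1}(X_m)\otimes V_j$ and $V_{j+1}\otimes\mathcal R_{j+1}(X_m)$. Put

$$Y=X_m+\varepsilon\,\lambda_m\otimes\mu_m.$$

For large $m$ and any $\varepsilon\ne0$, the $j$th unfolding of $Y$ has rank $s_j+1$. Its column and row spaces are $\mathcal L_j(X_m)+\mathbb R\lambda_m$ and $\mathcal R_j(X_m)+\mathbb R\mu_m$.

For $i<j$ we have $\mathcal L_i(Y)\subseteq\mathcal L_i(X_m)$, and for $i>j$ we have $\mathcal R_i(Y)\subseteq\mathcal R_i(X_m)$. These unfoldings therefore keep their ranks for small $\varepsilon$, and their column and row spaces tend to those of $X_m$ as $\varepsilon\to0$. A sufficiently small choice $\varepsilon=\varepsilon_m$ completes the induction. ∎

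### 3.4. Schedules with trails.

The *weight* of a trail is the product, over $t=2,\dots,N$, of the factors

$$\begin{cases}1&\text{if it stays at a site that the jump does not pass},\\ \gamma_i&\text{if it stays at a site $i$ that the jump passes},\\ -\sigma_i\sigma_j\prod_{l\text{ strictly between }i,j}\gamma_l&\text{if it hops from $i$ to $j$}.\end{cases}\tag{3.4}$$

Let $M_w$ be the matrix whose $(j,i)$ entry is the total weight of the trails from $i$ to $j$ that consist of regular sites.

**LEMMA 3.5.** *If $r_1,\dots,r_{d-1}\ge2$, then $\sup_{B\in\mathbb T_{\underline r}}\|E_w(B)\|\ge\|M_w\|_2$.*

*Proof.* We first use the projections of an adapted frame. Put

$$k_j=u_j\otimes z_j,\qquad p_j=u_{j-1}\otimes f\otimes z_j,\qquad q_j=u_{j-1}\otimes y_j\otimes z_j.$$

The range of $Q_j$ contains $u_{j-1}\otimes V_j\otimes z_j$, and hence $k_{j-1},k_j,p_j,q_j$. For $1<j<d$,

$$q_j=\gamma_jp_j-\sigma_jk_j,\qquad k_{j-1}=\sigma_jp_j+\gamma_jk_j,\tag{3.5}$$

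$$p_j=\gamma_jq_j+\sigma_jk_{j-1},\qquad k_j=-\sigma_jq_j+\gamma_jk_{j-1}.\tag{3.6}$$

For a regular site $j\notin I$, let $h_j^I=p_j$ if $j$ lies left of $I$, and $h_j^I=q_j$ if it lies right of $I$. For fixed $I$ these vectors are orthonormal, because $e\perp f$ and $x_j\perp y_j$. By (3.2), $Q_Ih_j^I=0$.

Let $I=[a,b]$ be followed by $I'=[a',b']$, and apply $\mathrm{Id}-Q_{I'}$ to $h_i^I$. If $i\in I'$, the result is zero. If $i$ lies on the same side of both windows, the result is $h_i^{I'}$. If $b<i<a'$, repeated use of (3.5) gives

$$q_i=\gamma_ip_i-\sum_{i<j<a'}\sigma_i\sigma_j\Big(\prod_{i<l<j}\gamma_l\Big)p_j-\sigma_i\Big(\prod_{i<l<a'}\gamma_l\Big)k_{a'-1}.$$

Only regular sites contribute to the sum. The operator $\mathrm{Id}-Q_{I'}$ removes the last term and fixes the others. If $b'<i<a$, then (3.6) gives the same coefficients for the vectors $q_j$, with a multiple of $k_{b'}$ removed.

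The coefficients in all cases are those of (3.4). Consequently,

$$(\mathrm{Id}-Q_{I_N})\cdots(\mathrm{Id}-Q_{I_1})\,h_i^{I_1}=\sum_jM_w(j,i)\,h_j^{I_N}.\tag{3.7}$$

By Lemma 3.4, we may take the adapted frame to be the limit of the frames of tensors $B_m\in\mathbb T_{\underline r}$. The vectors $Q_i(B_m)h_i^{I_1}$ belong to $T_{B_m}$ and converge to $h_i^{I_1}$. Thus (3.7) implies $\liminf_m\|E_w(B_m)\|\ge\|M_w\|_2$. ∎

*Proof of Theorem 3.1(b).* Take $\sigma_j=\sigma$ at all regular sites. Fix $i,j$ joined by a trail of regular sites. Let $k$ be the least number of hops in such a trail, and let $\nu\ge1$ be the number of such trails with $k$ hops. By (3.4),

$$M_w(j,i)=\nu\,(-\sigma^2)^k+O(\sigma^{2k+2}),$$

which is nonzero for small $\sigma>0$. Lemma 3.5 gives one $B$ with $E_w(B)\ne0$.

Now $E_w(B)=0$ holds exactly when all the matrices $E_w(B)Q_l(B)$, $1\le l\le d$, vanish. These are rational in the components of $B$. Hence $E_w(B)\ne0$ for almost every $B$, and Lemma 2.1 finishes the proof. ∎

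*Example.* Let $d=4$, $x=(e+f)/\sqrt2$, and $B=e^{\otimes4}+f\otimes x\otimes x\otimes f$. The order $2,4,1,3$ has the single trail $3,3,2,2$. To first order, one pass maps the error $q_3$ to $-\gamma_3\sigma_3\sigma_2\gamma_2\,p_2=-\frac14p_2$.

## 4. Convergence rates of reordered sweeps.

As in [7, Algorithm 1], we follow each pass by its reversal. A *full sweep in the order $\pi$* thus consists of ALS steps at $\pi_1,\dots,\pi_d,\pi_d,\dots,\pi_1$. Denote the resulting map by $S_\pi$.

Each $Q_j(B)$ restricts to an orthogonal projection on $T_B$. By Lemma 2.1, the derivative of $S_\pi$ at $B$ is therefore $E_\pi^TE_\pi$. Its spectral radius is the local contraction factor

$$\rho_\pi(B)=\|E_\pi(B)\|^2=\limsup_{\mathbb T_{\underline r}\ni U\to B}\frac{\|S_\pi(U)-B\|}{\|U-B\|}.$$

**THEOREM 4.1.**

(a) *In every format, $\rho_\pi(B)\le1-1/d$ for all $\pi$ and all $B\in\mathbb T_{\underline r}$.*

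(b) *Let the format be regular. If $\pi$ is Baxter, then $\rho_\pi(B)=0$ for all $B$. Otherwise, for almost every $B$, we have $\rho_\pi(B)>0$, and from almost every start no finite number of full sweeps returns $B$.*

(c) *Let the format be regular, let $d>36$, and let $\pi=(1,3,5,\dots,2,4,6,\dots)$. Then*

$$\rho_\pi(B)>1-\frac{32}{d-4}$$

*on a nonempty open subset of $\mathbb T_{\underline r}$.*

*Remark.* Part (a) does not involve the ranks or the singular values of $B$. Its proof combines the orthogonal splitting of the tangent space [8, 10] with a standard subspace correction argument; cf. [14]. Part (c) shows that the order $1/d$ of the gap is optimal.

*Proof.* (a) Using the frame of $B$, put $D_j=(\Lambda_{j-1}-\Lambda_j)\Pi_j$ for $j<d$, and $D_d=\Lambda_{d-1}$. These are mutually orthogonal projections with $D_j\le Q_j$. We have $Q_d=D_d$, and $Q_j=D_j+\Lambda_j\Pi_j$ with $\Lambda_j\Pi_j\le Q_{j+1}$ for $j<d$. By downward induction, the ranges of the $D_j$ span $T_B$.

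For $h_0\in T_B$, put $h_t=(\mathrm{Id}-Q_{\pi_t})h_{t-1}$ and $\delta_t=h_{t-1}-h_t$. Then $D_{\pi_t}h_t=0$, and so

$$\|h_0\|^2=\sum_{t=1}^d\Big\|D_{\pi_t}\sum_{s\le t}\delta_s\Big\|^2\le d\sum_{s=1}^d\|\delta_s\|^2=d\big(\|h_0\|^2-\|h_d\|^2\big).$$

This is the assertion.

(b) For Baxter $\pi$, one pass returns $B$ from every start near $B$, so $E_\pi(B)=0$. Otherwise $\pi$ has a trail, and $E_\pi(B)\ne0$ for almost every $B$. Then $(E_\pi^TE_\pi)^k\ne0$ for every $k$, and Lemma 2.1 applies to $k$ full sweeps.

(c) Let $m=\lfloor(d-1)/4\rfloor$. For $s=1,\dots,m$, assign the value $\gamma=(s-1)/s$ to both the odd site $2s+1$ and the even site $4m+2-2s$. Put $\gamma=1$ at all other interior sites.

Only the jump from the last odd site to site $2$ passes more than one site. Hence there is exactly one trail from $4m+2-2s$ to $2s'+1$. It is passed once during the odd phase, hops during the long jump, and is passed once during the even phase. Since $\prod_{s<l\le m}(l-1)/l=s/m$, its weight is $-g_sg_{s'}$, where

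$$g_s=\frac{s-1}{s}\cdot\frac{\sqrt{2s-1}}{s}\cdot\frac sm.$$

Thus $M_\pi$ contains the submatrix $-gg^T$, and

$$\|M_\pi\|_2\ge\sum_{s=1}^mg_s^2=\frac1{m^2}\sum_{s=1}^m\Big(2s-5+\frac4s-\frac1{s^2}\Big)>1-\frac4m.$$

By Lemma 3.5, some $B$ has $\rho_\pi(B)>1-8/m\ge1-32/(d-4)$. Since $\rho_\pi$ is continuous, this holds on an open set. ∎

If the even sites are instead visited in decreasing order, no jump passes more than one site. There is then no trail, and the first pass is exact.

**Linear equations.** Let $A=A_1\otimes\dots\otimes A_d$ have symmetric positive definite factors, and let $F\in\mathbb T_{\underline r}$. The substitution $U\mapsto A^{1/2}U$ turns ALS and MALS for $AU=F$ into (2.3) with $B=A^{-1/2}F$. The results of sections 3 and 4 therefore hold for these equations, with errors measured in the energy norm.

## 5. Tree formats.

Consider a tree in which each vertex $v$ carries a component and a mode of size $n_v$. We require $n_v\ge2$ at vertices of degree at most two and allow $n_v=1$ elsewhere. This includes the Tucker format for $d\ge3$, and the HT format with its root matrix absorbed into a neighbor.

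For adjacent $v,w$, let $\Lambda_{vw}(U)$ project onto the column space of the unfolding whose rows are indexed by the modes on $v$'s side of the edge. Put

$$Q_v=\prod_{u\sim v}\Lambda_{uv},\qquad N_{vw}=\prod_{u\sim v,\ u\ne w}\Lambda_{uv}.$$

Nestedness gives $\Lambda_{vw}\le N_{vw}$. The ALS step at $v$ is $U_+=Q_v(U)B$. The spaces on edges directed toward $v$ can only shrink in this step, so they are unchanged if the ranks are preserved. The rationality argument of Lemma 2.1 and the identities (2.5) and (2.6) remain valid.

**THEOREM 5.1.** *For an ordering $\pi$ of the vertices, the following are equivalent.*

(a) *For every nonzero target, of any tree rank, one pass in the order $\pi$ returns the target from almost every start of that rank.*

(b) *On every path between two leaves, with its vertices numbered consecutively, $\pi$ induces a Baxter permutation.*

*Proof.* (b)⇒(a). Take a nondegenerate start. Call $v$ *fitted toward* a neighbor $w$ if $\Lambda_{vw}B=N_{vw}B$. Suppose that the current iterate satisfies $U=Q_v(U)B$. Then:

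(i) *The vertex $v$ is fitted toward each neighbor $w$.* Indeed, $U=\Lambda_{wv}X$ with $X=N_{vw}B$. The dimension argument of Lemma 3.3 gives $\Lambda_{vw}B=\Lambda_{vw}X=X$.

(ii) *If a neighbor $w$ is fitted toward $v$, then $U=Q_w(U)B$.* Indeed, by (i),

$$Q_wB=\Lambda_{vw}N_{wv}B=\Lambda_{vw}\Lambda_{wv}B=\Lambda_{wv}N_{vw}B=U.$$

We show by induction that, after each step, every previously visited vertex is fitted in the direction of the current one. Let $v_0,\dots,v_k$ be the path from the current vertex to the next. Extend it to a path between two leaves. By (b) and (3.1), the visited vertices among $v_0,\dots,v_k$ form an initial segment $v_0,\dots,v_l$.

Repeated use of (ii) gives $U=Q_{v_i}B$ for $i\le l$. By (i), each of these $v_i$ is fitted toward $v_{i+1}$. For vertices off the path, the directions toward $v_0$ and $v_k$ agree. The step at $v_k$ preserves all projections directed toward $v_k$, so the induction is complete.

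At the end, every other vertex is fitted toward the last one. Induction from the leaves gives $\Lambda_{vw}B=B$ for all edges directed toward that vertex. The output is therefore $B$.

(a)⇒(b). Let $\pi$ induce a non-Baxter order on a path $v_1,\dots,v_m$ between two leaves. For each $j$, select a mode of size at least two: that of $v_j$ if its degree is at most two, and otherwise that of a leaf in a branch attached at $v_j$.

Place the order-$m$ tensor (3.3) on the selected modes, with $\sigma_j=\sigma>0$ for $1<j<m$, and fixed unit vectors on all other modes. Call the result $B$. With the same fixed vectors understood, let

$$H=e\otimes\operatorname{span}\{e,f\}^{\otimes(m-2)}\otimes f.$$

Consider an edge off the path. Its projection directed toward the path fixes $H$, because $\operatorname{span}\{e,x_j\}=\operatorname{span}\{e,f\}$. Its projection directed away from the path annihilates $H$, because the two terms of $B$ have end factors $(e,e)$ and $(f,f)$.

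Hence $Q_v(B)$ vanishes on $H$ for $v$ off the path. The projection $Q_{v_j}(B)$ preserves $H$ and acts there as the projection $Q_j(B_0)$ of the tensor train (3.3).

The frame of $B_0$ is adapted. By (3.7) and the proof of Theorem 3.1(b), for small $\sigma$ the product of the operators $\mathrm{Id}-Q_v(B)$ in the order $\pi$ does not annihilate some vector $h\in\{p_i,q_i\}$ with $1<i<m$. This vector lies in $H$ and in the range of $Q_{v_i}(B)$. For small $\varepsilon\ne0$, the start $B+\varepsilon h$ therefore has the rank of $B$ and is nondegenerate, and by (2.6) it does not lead to $B$. By rationality, almost every start fails. ∎

In the Tucker format, paths have at most three vertices, so every order is exact. Inexact orders appear as soon as the tree contains a path with four vertices.

## 6. Conclusion and outlook.

In regular TT formats, the finite termination of ALS and MALS at known rank is decided by the schedule alone. The exact one-pass orders are the Baxter permutations. There are exponentially many of them, but a uniformly random order is exact only with superexponentially small probability. Reversing the direction of a single phase can turn a direct method into an iteration with local contraction factor $1-\Theta(1/d)$.

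Two cases are not settled here. For TT formats that are not regular, Theorem 3.1 does not decide every schedule, since it needs ranks at least two and a trail of regular sites to exclude exactness. For trees, we have classified one-pass orders but not schedules with repeated visits. It would also be of interest to find the best constant in Theorem 4.1 and the typical rate of a random order.
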